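\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Kabsch Coresets by Basis Exchange:\\ A Short Proof and the Correct Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Kabsch coreset of two paired sets $P,Q$ of $n$ points in $\R^d$ is a weighted
selection of pairs whose optimal aligning rotations are optimal for all $n$ pairs,
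even after the sets have moved. The main theorem of Nasser, Jubran and Feldman
states that a coreset of $r(d-1)+1$ pairs can be computed in $O(nd^4)$ time, where
$r$ is the rank of $P$.

That size bound is false. We give six pairs with $r=2$ and $d=3$, none of which
can be dropped.

We prove the theorem with size $rd$ and the same running time. The proof consists
of one basis-exchange rule and one expansion of a square, and uses no singular
value decomposition. We also show that $rd$ is optimal for all $d\ge3$ and
$1\le r\le d$, and we obtain the original bound for every $(r,d)$ for which it is
true.
\end{abstract}

\noindent\textbf{Keywords:} Exact coresets, Wahba's problem, Carath\'eodory's
theorem, Lower bounds

\section{Introduction and Motivation}

A system that follows a rigid body by its markers must align a stored point set
with an observed one in every frame. \citet{NJF15}, henceforth NJF, proposed to do
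this with a few weighted markers, which are chosen once and remain valid while the
body moves. Their Theorem~5 makes the following claim.
\begin{quote}
For $P,Q\in\R^{n\times d}$ with $\rank P=r$, their algorithm finds, in $O(nd^4)$
time, a Kabsch coreset with at most $r(d-1)+1$ non-zero weights.
\end{quote}

Our aims are:
\begin{enumerate}
\item[(i)] to give a short, self-contained proof of the theorem with $rd$ in place
of $r(d-1)+1$, by a simpler algorithm that reads the input once
(Lemma~\ref{lem:sum} and Theorem~\ref{thm:main});
\item[(ii)] to show that the $r-1$ extra pairs are needed, whatever the algorithm,
as soon as $d\ge3$ (Proposition~\ref{prop:six} and Theorem~\ref{thm:lower});
\item[(iii)] to derive the original bound in the remaining cases, and the bound
$O(d\cdot\rank(P^TQ))$ announced in the abstract of NJF
(Section~\ref{sec:apps}).
\end{enumerate}

\paragraph{What is and is not proved.}
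We do not prove the statement as printed, because it fails whenever $d\ge3$ and
$r\ge2$. We prove it with the smallest size for which it holds. A reader who wants
only that proof needs Lemma~\ref{lem:sum}, identity~\eqref{eq:cost} and
Theorem~\ref{thm:main}; nothing that follows them is used in it.

\section{Related Work and Comparison}

\paragraph{Pose estimation.}
The least-squares rotation problem is due to \citet{Wahba65}. The method of
\citet{Kabsch76} solves it from a singular value decomposition (SVD)
$P^TQ=UDV^T$. We never need to know what the solution is.

\paragraph{The earlier argument.}
The only earlier argument for the theorem that we know is that of NJF. We refer
throughout to their arXiv text; see also \citet{NJF20}. They compute $U$ and $V$,
and apply Carath\'eodory's theorem to the off-diagonal entries of the matrices
$U^Tp_iq_i^TV$. A lemma on matrix square roots and pseudo-inverses then handles
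the non-uniqueness of the SVD.

The resulting weighted sum has the form $UEV^T$ with $E$ diagonal, and their proof
treats this as an SVD. But the diagonal was left unconstrained, so its entries may
be zero or negative, and the optimal rotation may change. This is the gap. In
addition, their streaming routine takes cubic time per point in dimension
$r(d-1)$, which gives $O(nr^3d^3)$ rather than $O(nd^4)$. See
Table~\ref{tab}.

\begin{table}[ht]
\centering
\caption{The two arguments.}\label{tab}
\begin{tabular}{l|c|c}
 & NJF & Theorem~\ref{thm:main}\\ \hline
Size & $r(d-1)+1$ (false in general) & $rd$ (optimal for $d\ge3$)\\
Time given by the analysis & $O(nr^3d^3)$ & $O(nd^4)$\\
Passes over the input & two & one\\
SVD and Kabsch's theorem & used & not used\\
Uniqueness lemma & used & not used
\end{tabular}
\end{table}

\paragraph{Preserving a sum.}
Lemma~\ref{lem:sum} is not new. It is the conic form of the theorem of
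\citet{Car11}, and its update is the ratio test and pivot of the revised simplex
method \citep{Dantzig63}. \citet{BCN25} obtain the same streaming time by Givens
rotations. The methods of \citet{LL12} and \citet{MJF19} are faster when $n$ is
very large.

\paragraph{Relation to other coresets.}
Applying Carath\'eodory's theorem to flattened matrices is suggested by NJF
themselves (their Section~3.1), and is now standard \citep{JMF19}. Our proof
returns to that idea. If the selected matrices are kept linearly independent, then
the dependence on $r$ comes for free, and our lower bound shows that nothing more
can be gained for $d\ge3$. For vector-valued linear regression, \citet{Zhang26}
makes a similar dimension count for rank-one matrices, and matches it with a lower
bound built from simplices around the origin. That problem has no rotation
constraint. We are not aware of an earlier counterexample to the bound of NJF.

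\section{Warm up: Sum Coreset}

The \emph{sparsity} of a vector is its number of non-zero entries. Time is counted
in exact arithmetic operations and comparisons.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsc{Sum-Coreset}$(x_1,\dots,x_n)$}\label{alg:sum}
\KwIn{Vectors $x_1,\dots,x_n\in\R^k$.}
\KwOut{Weights $u\in\R^n$ as in Lemma~\ref{lem:sum}.}
$G\gets I_k$, \ $c\gets 0\in\R^k$\;
\For{$i=1,\dots,n$}{
  $y\gets G^{-1}x_i$\;
  \eIf{$c_j+ty_j=0$ for some $t\in[0,1]$ and some $j$ with $y_j\ne0$}{
    choose such a pair $(t,j)$ with $t$ smallest\;
    $c\gets c+ty$\;
    replace column $j$ of $G$ by $x_i$, and set $c_j\gets1-t$\;
  }{
    $c\gets c+y$\;
  }
}
\Return $u$, where $u_i=c_j$ if column $j$ was last replaced at step $i$, and
$u_i=0$ otherwise\;
\end{algorithm}

\paragraph{Overview of Algorithm~\ref{alg:sum} and its correctness.}
The running sum is stored as a non-negative combination $Gc$ of the columns of a
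basis $G$. A new vector arrives with weight $1$ and gradually hands this weight
over to the basis. If a moving coefficient reaches zero on the way, the new vector
takes that column's place.

\begin{lemma}\label{lem:sum}
Algorithm~\ref{alg:sum} takes $O(k^2)$ time per vector. It returns $u\ge0$ such
that $\sum_iu_ix_i=\sum_ix_i$ and the vectors $x_i$ with $u_i>0$ are linearly
independent.
\end{lemma}

\begin{proof}
We show by induction that after step $i$ the matrix $G$ is invertible, $c\ge0$,
$Gc=x_1+\dots+x_i$, and every column that was never replaced has coefficient zero.
For all $t$,
\[
Gc+x_i=G(c+ty)+(1-t)x_i .
\]
Both branches store the right-hand side, the second with $t=1$; a column is
discarded only when its coefficient is zero. No coefficient becomes negative,
since we stop at the first zero. If $c_l=0$ then $y_l=0$ or $t=0$, so $c_l$ stays
zero unless column $l$ is replaced. Finally, replacing column $j$ multiplies $G$
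on the right by the identity matrix with its $j$th column changed to $y$. This
factor is invertible because $y_j\ne0$, and $G^{-1}$ is updated in $O(k^2)$ time
by the $k$ row operations that turn $y$ into $e_j$.
\end{proof}

\section{Application: Kabsch Coreset}

Let the column vectors $p_i,q_i\in\R^d$ be the rows of $P,Q\in\R^{n\times d}$. A
\emph{rotation} is an orthogonal matrix of determinant $1$. For $w\in\R^n$ with
$w\ge0$, put
\[
\cost_w(P,Q,R)=\sum_iw_i\|p_i-Rq_i\|^2,\qquad M(w)=\sum_iw_ip_iq_i^T .
\]
This is the cost of the scaled points $\sqrt{w_i}\,p_i$, $\sqrt{w_i}\,q_i$ used by
NJF. We omit the subscript when $w=\mathbf 1=(1,\dots,1)$, and note that
$M(\mathbf 1)=P^TQ$. Write $\ip XY=\tr(X^TY)$. For rotations $A,B,R$, expanding
the squares gives
\begin{equation}\label{eq:cost}
\cost_w(PA,QB,R)=\sum_iw_i\bigl(\|p_i\|^2+\|q_i\|^2\bigr)-2\ip{ARB^T}{M(w)} .
\end{equation}

\begin{definition}[Kabsch coreset, after NJF]\label{def}
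A vector $w\ge0$ with $\sum_iw_i=1$ is a \emph{Kabsch coreset} for $(P,Q)$ if, for
all rotations $A$ and $B$, every rotation that minimizes $\cost_w(PA,QB,\cdot)$
also minimizes $\cost(PA,QB,\cdot)$.
\end{definition}

\paragraph{Translations.}
NJF also let the sets be translated, to $PA+\mu$ and $QB+\nu$. They track the
centroid separately, and their proof sets $\mu=\nu=0$. We keep this convention.
Subtracting the centroid of each full set cancels $\mu$ and $\nu$ and does not
increase the rank. Hence a coreset for the centered pair serves for all
$A,B,\mu,\nu$. Corollary~\ref{cor:trans} gives a slightly larger coreset that
needs no centering.\footnote{Some convention is needed. If $\mu,\nu$ are literally
added to rows already scaled by $\sqrt{w_i}$, there may be no coreset of any size.
Let $d=2$ and let $P=Q$ have rows $\pm e_1$. The choice $(\mu,\nu)=(e_2,0)$ forces
$w_1=w_2$. For $(\mu,\nu)=(e_2,e_1)$, the full optimum then turns $e_1$ towards
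$e_1+e_2$, and the weighted optimum turns it towards $e_1+2e_2$.}

\begin{theorem}\label{thm:main}
Let $P,Q\in\R^{n\times d}$ and $r=\rank P\ge1$. A Kabsch coreset for $(P,Q)$ of
sparsity at most $rd$ can be computed in one pass and $O(nd^4)$ time.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:sum} to the matrices $p_iq_i^T$, viewed as vectors in
$\R^{d^2}$. In $O(nd^4)$ time we get $u\ge0$ with $M(u)=M(\mathbf 1)$. The
selected matrices are linearly independent, and each has its $d$ columns in the
$r$-dimensional span of the $p_i$. So there are at most $rd$ of them.

By~\eqref{eq:cost}, $\cost_u(PA,QB,\cdot)$ and $\cost(PA,QB,\cdot)$ differ by a
constant, so they have the same minimizers. Return $w=u/\sum_iu_i$. If $u=0$, then
every rotation is optimal, and we return any single pair.
\end{proof}

If $r=0$, then again any single pair is a coreset.

\subsection{Further Applications}\label{sec:apps}

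\paragraph{Where the original size is attained.}
By Theorem~\ref{thm:lower} below, the first two of the following cases are exactly
the values of $(r,d)$ for which the bound of NJF holds for all inputs.

\begin{corollary}\label{cor:old}
A Kabsch coreset of sparsity at most $r(d-1)+1$ can be computed in $O(nd^4)$ time
if $r\le1$, or $d\le2$, or $\rank Q<d$, or $Q=PB$ for a rotation $B$.
\end{corollary}

\begin{proof}
The case $r=0$ was noted above, and $rd=r(d-1)+1$ for $r=1$. For $r=d=2$ and a
rotation $R$, the value $\ip RX$ depends on $X$ only through $X_{11}+X_{22}$ and
$X_{21}-X_{12}$. Applying Lemma~\ref{lem:sum} to just these two numbers gives
sparsity at most $2$. In the last two cases the matrices $p_iq_i^T$ span at most
$r(d-1)$ and $r(r+1)/2$ dimensions respectively, and $r(r+1)/2\le r(r-1)+1$. So
the output of Theorem~\ref{thm:main} is already small enough.
\end{proof}

\paragraph{Rotation and translation from one coreset.}

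\begin{corollary}\label{cor:trans}
In one pass and $O(nd^4)$ time we can compute $w\ge0$ with $\sum_iw_i=1$ and
sparsity at most $(r+1)(d+1)$, such that the weighted centroids are those of $P$
and $Q$, and $\cost_w(PA+\mu,QB+\nu,\cdot)$ has the same minimizers as
$\cost(PA+\mu,QB+\nu,\cdot)$ for all rotations $A,B$ and vectors $\mu,\nu$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:sum} to the matrices $\binom{p_i}{1}\binom{q_i}{1}^T$, which
span at most $(r+1)(d+1)$ dimensions. The last row and column show that
$\sum_iu_i=n$ and that $w=u/n$ preserves the centroids. The part of the cost that
depends on $R$ is $-2\sum_iu_i(A^Tp_i+\mu)^TR(B^Tq_i+\nu)$, which is a linear
function of the preserved sum.
\end{proof}

\paragraph{Sums of low rank.}
The abstract of NJF measures the size by the rank of the sum, which may be less
than $\rank P$. This order of magnitude is correct; for Kabsch coresets take
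$X_i=p_iq_i^T$ below. Like their algorithm, the construction needs the sum first,
and so makes two passes.

\begin{corollary}\label{cor:rank}
Let $X_1,\dots,X_n\in\R^{d\times d}$ have a sum $S$ of rank $\rho\ge1$. In
$O(nd^4)$ time we can compute $u\ge0$ of sparsity at most $(2\rho+1)d$, such that
$S'=\sum_iu_iX_i$ and $S$ have a common system of left and right singular vectors,
and every rotation that maximizes $\ip R{S'}$ maximizes $\ip RS$.
\end{corollary}

\begin{proof}
If $\rho=d$, Lemma~\ref{lem:sum} gives $S'=S$. Let $\rho<d$. The two orthogonal
factors in an SVD of a singular matrix can be taken to be rotations, since the
signs of their last columns are free. Write $S=UDV^T$ in this way, and apply
Lemma~\ref{lem:sum} to the entries of $U^TX_iV$ that lie in the first $\rho+1$
rows or the first $\rho$ columns. Then $U^TS'V$ agrees with $D$ outside the lower
right block of order $d-\rho$. That block has a zero row, so it too has an SVD
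with rotations as factors. Absorb them into the last $d-\rho$ columns of $U$ and
$V$.

Now $S=UDV^T$ and $S'=UD'V^T$, where $D'\ge0$ is diagonal and $D'_{jj}=D_{jj}>0$
for $j\le\rho$. With $T=U^TRV$ we have
$\ip R{S'}=\sum_jD'_{jj}T_{jj}\le\tr D'$, with equality at $T=I$. So every
maximizer has $T_{jj}=1$ for $j\le\rho$, and therefore maximizes
$\ip RS=\sum_{j\le\rho}D_{jj}T_{jj}$.
\end{proof}

\section{From a Counterexample to a Tight Bound}

By~\eqref{eq:cost}, minimizing $\cost_w(P,Q,R)$ is the same as maximizing
$\ip R{M(w)}$. The examples below use only $A=B=I$ and $\mu=\nu=0$.

\subsection{Six pairs in three dimensions}

For a planar set in $\R^3$, the bound $r(d-1)+1$ equals $5$.

\begin{proposition}\label{prop:six}
Every Kabsch coreset for the following pair, in which $\rank P=\rank P^TQ=2$, uses
all six rows:
\[
P=\begin{pmatrix}1&1&0\\1&-1&0\\1&0&0\\0&1&0\\-1&0&0\\0&-1&0\end{pmatrix},
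\qquad
Q=\begin{pmatrix}-1&1&1\\1&1&0\\1&-2&0\\2&1&0\\0&0&1\\0&0&1\end{pmatrix}.
\]
\end{proposition}

\begin{proof}
We have
\[
M(w)=\begin{pmatrix}
-w_1+w_2+w_3 & w_1+w_2-2w_3 & w_1-w_5\\
-w_1-w_2+2w_4 & w_1-w_2+w_4 & w_1-w_6\\
0&0&0\end{pmatrix}.
\]
Thus $P^TQ=\diag(1,1,0)$, and $I$ is the only optimal rotation. If $w$ is a
coreset, then $I$ must maximize $\ip R{M(w)}$. Differentiating at $I$ along the
rotations of each coordinate plane shows that $M(w)$ is symmetric, that is,
\begin{equation}\label{eq:sym}
w_1+w_2=w_3+w_4,\qquad w_5=w_6=w_1 .
\end{equation}
For a unit vector $x\perp e_3$, comparing $I$ with the rotation
$I-2xx^T-2e_3e_3^T$ gives $x^TM(w)x\ge0$. By~\eqref{eq:sym}, the directions
$e_1+e_2$, $e_1-e_2$, $e_1$ and $e_2$ yield
\[
3w_4\ge w_3,\qquad 3w_3\ge w_4,\qquad 2w_2\ge w_4,\qquad 2w_1\ge w_3 .
\]
Since $w\ne0$, \eqref{eq:sym} gives $w_3+w_4>0$. The inequalities then make
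$w_3,w_4,w_2,w_1$ positive, and $w_5=w_6=w_1$.
\end{proof}

\subsection{Every rank and dimension}

\begin{theorem}\label{thm:lower}
Let $d\ge3$ and $1\le r\le d$. There are $P$ and $Q$, with centroids at the origin
and $\rank P=\rank P^TQ=r$, for which every Kabsch coreset has sparsity at least
$rd$. This remains true if the selected points are first recentered at their own
weighted centroids.
\end{theorem}

\begin{proof}
Put $m=rd$ and $E_{ab}=e_ae_b^T$. We surround the origin by a simplex of $m$
rank-one matrices of trace zero, and then perturb it.

\medskip\noindent\emph{The simplex.}
The $d\times d$ matrices of trace zero that vanish below row $r$ form a space of
dimension $m-1$. It has a basis of rank-one matrices: the $E_{ab}$ with $a\le r$
and $b\ne a$, and
\[
F_a=(e_a-e_1)(e_a+e_1)^T=E_{aa}-E_{11}+E_{a1}-E_{1a}\qquad(2\le a\le r).
\]
The rank-one matrix $Z$ whose first $r$ rows are $(1-r,1,\dots,1)$, and whose
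other rows are zero, lies in this space. None of its coordinates vanishes: they
are $2$ on $E_{1a}$ and $-r$ on $E_{a1}$ for $2\le a\le r$, and $1$ on all other
basis elements. Multiply each basis element by its coordinate, and append $-Z$.
This gives rank-one matrices $N_j=f_jg_j^T$, $1\le j\le m$, whose only linear
relation, up to scale, is $\sum_jN_j=0$. The vectors $f_j$ span the same space as
$e_1,\dots,e_r$.

\medskip\noindent\emph{Its boundary.}
Let $K$ be the set of convex combinations of the $N_j$ in which some coefficient
is zero. It is compact, and $0\notin K$. Let
\[
\Omega=\{X:\ip RX>\tr X\text{ for some rotation }R\}.
\]
This set is open and invariant under positive scaling. We claim that
$K\subseteq\Omega$. Since $d\ge3$, the diagonal rotations that fix $e_b$ average
to $E_{bb}$. Multiplying on the left by a rotation that takes $e_b$ to $\pm e_a$
shows that $\pm E_{ab}$ is an average of rotations, for all $a,b$ and both signs.
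So for $X\in K$,
\[
\max_R\ip RX\ge\max_{a,b}|X_{ab}|>0=\tr X .
\]
By compactness there is $\delta>0$ such that every matrix within Frobenius
distance $\delta$ of $K$ lies in $\Omega$.

\medskip\noindent\emph{The input.}
Let $L$ be a large integer. For each $j$, take $L^{2(m-j)}$ copies of each of the
two pairs
\[
(p,q)=\pm L^j\,(f_j,\ g_j+f_j/L),
\]
and say that they have \emph{level} $j$. Both centroids are zero, $\rank P=r$, and
$P^TQ=2L^{2m-1}\sum_jf_jf_j^T$ has rank $r$. A rotation is optimal exactly when it
maximizes $\sum_jf_j^TRf_j$, that is, when it fixes every $f_j$.

\medskip\noindent\emph{Fewer than $m$ pairs fail.}
Let $w$ be a distribution of sparsity less than $m$. It misses some level $k$. The
weighted problem is to maximize $\ip RX$, where
\[
X=\sum_iw_ip_iq_i^T
\qquad\text{or, after recentering,}\qquad
X=\sum_{i<l}w_iw_l(p_i-p_l)(q_i-q_l)^T .
\]
In either sum, each non-zero term is a positive multiple of $N_j+O(1/L)$, where
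$j\ne k$ is the highest level occurring in the term. The implied constant depends
only on the vectors $f_1,g_1,\dots,f_m,g_m$, so we may fix $L$, independently of
$w$, to make all these errors smaller than $\delta$. Then either $X=0$, or a
positive multiple of $X$ is within $\delta$ of $K$, and so $X\in\Omega$.

If $X=0$, then every rotation solves the weighted problem, including those that
move $f_1$. Suppose that $X\in\Omega$. A rotation $R$ that is optimal for $(P,Q)$
fixes the columns of $X$, so $\ip RX=\tr(R^TX)=\tr X$. Hence no such $R$ solves
the weighted problem. In both cases $w$ is not a coreset.
\end{proof}

\section{Conclusion}

The optimal rotations depend on the data only through $P^TQ$, and basis exchange
preserves this matrix with $rd$ pairs. For $d\ge3$, preserving only the optimal
rotation takes just as many pairs in the worst case. In $\R^3$ the worst-case
sizes are therefore $6$ for rank two and $9$ for rank three, rather than $5$ and
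$7$.

We leave open the exact size needed when the selected pairs must also supply the
centroids. For $d\ge3$ it lies between $rd$ and $(r+1)(d+1)$, by
Theorem~\ref{thm:lower} and Corollary~\ref{cor:trans}.

\end{document}
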